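# Local optima of homogenized topology optimization in plane elasticity are asymptotically global

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of the first eigenvalue and the minimization of the compliance in two-phase plane elasticity, relaxed by homogenization. These problems are not convex. We prove that the ratio between the value of any local optimum and the globally optimal value tends to one as the volume of the stiff material tends to zero. The convergence is uniform over all local optima and over the stiffness of the weak material. Multiple eigenvalues and multiple loads are allowed. If the whole boundary is clamped, the result holds for all stationary designs.

## 1 Introduction

In topology optimization, a volume $\gamma$ of a stiff material is distributed in a design domain $\Omega$, and the remainder is filled with a weak material that imitates void. Relaxation by homogenization also admits composites, described by a density $\theta$ and a tensor $A$ in the G-closure $G_\theta$ [1]. For the first eigenvalue in linear elasticity, the relaxed problem is
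$$
\max_{\theta,\,A}\ \lambda_1=\inf_{u\in V\setminus\{0\}}\frac{\int_\Omega Ae(u):e(u)}{\int_\Omega\rho(\theta)|u|^2}
\quad\text{s.t.}\quad 0\le\theta\le1,\quad A\in G_\theta,\quad \int_\Omega\theta=\gamma. \tag{1}
$$
Section 3.1 gives the precise setting.

This problem and its compliance counterpart are solved in practice by local methods [1, 2, 3]. Nishioka [13] proved that the first eigenvalue is pseudo-concave when the stiffness is concave and the mass is convex in $\theta$. Stationary points are then global maximizers. His theorem covers conductivity and the arithmetic-mean approximation of elasticity, but not (1), where the Hashin–Shtrikman bounds make the admissible set nonconvex (see also [17]). Following [1], he raises the question of suboptimal local optima for (1) and for the compliance.

We ask how much can be lost by stopping at a local optimum. Our main result, Theorem 8, states that for light structures in the plane the loss is negligible:
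$$
\inf_{\text{local maximizers}}\ \frac{\lambda_1}{\max\lambda_1}\longrightarrow1\qquad\text{as }\gamma\to0 .
$$
The same holds for the inverse of the compliance. No regularity of the designs is assumed, and the neighborhood in which a design is optimal may be arbitrarily small. The theorem does not assert exact global optimality at a fixed volume.

The limit $\gamma\to0$ has been studied extensively for global minimizers of the compliance. Allaire and Kohn [3] related it formally to Michell trusses. Rigorous results are due to Olbermann [14] and to Babadjian, Iurlano and Rindler [6], with recent extensions in [4, 18]. These are variational convergence results. They say nothing about designs that are not already known to be almost optimal. Our result stands to them roughly as the work of Hutchinson and Tonegawa [12] stands to the Γ-convergence theory of phase transitions.

If $\theta$ were uniformly small, the problem would be close to one with affine stiffness, and the argument of [13] would apply. However, the material may concentrate in bars where $\theta$ is of order one. There the nonconvexity persists, and a bar might contain a wasteful but locally stable microstructure. We exclude this with three tools.

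The first is an integral inequality for a truncated determinant. It is a version for symmetrized gradients, with a boundary term, of an inequality of Šverák for Hessians [15]; see [11, 19] for recent work on related integrands. The second is a selection of scales by the heat flow, which reduces any number of loads to one. That concentrations lie in the wave cone is a principle due to De Philippis and Rindler [7], and the heat flow was used to study concentrations by Gennaioli and Rindler [8]. The third is an optimality condition on the free part of $\partial\Omega$.

Section 2 proves an energy inequality for fields that satisfy the optimality conditions. Section 3 applies it to optimal design.

### Notation

- $\Omega\subset\mathbb R^2$ is a bounded connected Lipschitz domain. The relatively open set $\Gamma_N\subset\partial\Omega$ is a finite, possibly empty, union of smooth arcs or smooth closed curves, and $\Gamma_D=\partial\Omega\setminus\overline{\Gamma_N}$ is nonempty. Thus $\Sigma=\partial\Omega\setminus\Gamma_N$ consists of $\overline{\Gamma_D}$ and finitely many isolated points.
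- $V=\{v\in H^1(\Omega;\mathbb R^2): v=0\text{ on }\Gamma_D\}$, and $e(v)$ is the symmetrized gradient. On a curve with unit tangent $\tau$, $e_{\tau\tau}(v)=\tau\cdot\partial_\tau v$ is computed from the trace of $v$.
- The stiff material is isotropic with Young's modulus $1$, so $A_2^{-1}\sigma=\sigma-\nu\operatorname{cof}\sigma$ with $|\nu|<1$. We write $|e|_{A_2}^2=A_2e:e$.
- $\mathcal M=\operatorname{conv}\{\tau^{\otimes4}:|\tau|=1\}$. Every $M\in\mathcal M$ satisfies $0\le M\le A_2$. The average $M_0$ over all directions is positive definite.
- Displacements, strains and stresses are often $J$-tuples, such as $u=(u^1,\dots,u^J)$. Products and squared norms are summed over the components. We put $\|\xi\|^2=\max_{M\in\mathcal M}M\xi:\xi$. This norm is equivalent to $|\xi|$ uniformly in $J$. For a single matrix it is the operator norm, and $|\cdot|_*$ denotes its dual, the sum of the absolute eigenvalues.
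- Constants never depend on $\gamma$ or $J$. The linear estimates that we use (Korn, Morrey and elliptic estimates) hold for tuples uniformly in $J$. To see this, apply them to $\sum_j g_ju^j$ with independent standard Gaussians $g_j$ and take moments.

## 2 An energy inequality for light structures

### 2.1 Preliminary results on a truncated determinant

**Definition 1** (truncated determinant). For a symmetric $2\times2$ matrix $E$, let $\mathcal G(E)=0$ if $E\ge0$, and let $\mathcal G(E)=\det E$ otherwise.

We have $|\mathcal G(E)-\mathcal G(E')|\le C(|E|+|E'|)|E-E'|$. Differentiation in $h$ also gives
$$
|\mathcal G(E+hI)-\mathcal G(E)|\le4h|E|\,\mathbf 1_{\{E\not\ge0\}}\qquad(h\ge0). \tag{2}
$$

**Proposition 1** (integral inequality). *Let $Q$ be a rectangle and let $W\in H^1(Q;\mathbb R^2)$ satisfy $e_{\tau\tau}(W)\in L^2$ on each side. Then*
$$
\int_Q\mathcal G(e(W))\le C_Q\,\|e_{\tau\tau}(W)_-\|_{L^{3/2}(\partial Q)}\,\|e(W)\|_{L^2(\{e(W)\not\ge0\})}.
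$$

*Proof.* Let $Q=(0,l_1)\times(0,l_2)$ and $Y=H^2(Q)\cap H_0^1(Q)$. Finite double sine series are dense in $Y$. Integration by parts for such series gives, for all $\varphi\in Y$,
$$
\|\nabla^2\varphi\|_{L^2}=\|\Delta\varphi\|_{L^2},\qquad
\int_Q\operatorname{cof}e(W):\nabla^2\varphi=\int_{\partial Q}e_{\tau\tau}(W)\,\partial_n\varphi .
$$

Let $P$ be a bounded measurable field of positive definite matrices with $\det P=1$. Then
$$
\big|I-|P|^{-2}(\operatorname{tr}P)P\big|^2=1-2|P|^{-2}
$$
is bounded away from $1$. Hence $\varphi\mapsto P:\nabla^2\varphi$ is an isomorphism from $Y$ onto $L^2(Q)$, by the classical argument of [16]. If $P:\nabla^2\varphi\ge0$, Alexandrov's maximum principle [10, Theorem 9.1] gives $\varphi\le0$, and so $\partial_n\varphi\ge0$.

We can therefore define nonnegative functions $h,\varrho\in L^2(Q)$ by requiring, for all $\varphi\in Y$,
$$
\int_Qh\,\Delta\varphi=\int_{\partial Q}e_{\tau\tau}(W)_-\,\partial_n\varphi,\qquad
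\int_Q\varrho\,P:\nabla^2\varphi=\int_{\partial Q}e_{\tau\tau}(W)_+\,\partial_n\varphi .
$$
The trace theorem gives $\|h\|_{L^2}\le C\|e_{\tau\tau}(W)_-\|_{L^{3/2}}$.

Put $E=e(W)+hI$ and $Z=E-\varrho\operatorname{cof}P$. Then $\int_Q\operatorname{cof}Z:\nabla^2\varphi=0$ for all $\varphi\in Y$. Expand $Z_{11},Z_{22}$ in double sine series and $Z_{12}$ in a double cosine series. For frequencies $k_1,k_2>0$ we obtain
$$
k_1^2\hat Z_{22}+k_2^2\hat Z_{11}+2k_1k_2\hat Z_{12}=0,
$$
and thus $\hat Z_{11}\hat Z_{22}\le\hat Z_{12}^2$. Summation gives $\int_Q\det Z\le0$. Since $\varrho\ge0$,
$$
\det Z=\det E-\varrho\,P:E+\varrho^2\ge\det E-\tfrac14(P:E)_+^2 .
$$
The pointwise infimum of $\frac14(P:E)_+^2$ over $P$ is $\det E-\mathcal G(E)$. Choose $P(x)$ measurably as a minimizer subject to $|P|\le R$, and let $R\to\infty$. Dominated convergence yields $\int_Q\mathcal G(E)\le0$. The assertion now follows from (2). ∎

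The optimality conditions for one load and a void weak phase are described by the following set.

**Definition 2** (optimal states). Let $\mathcal S$ be the set of triples $(\theta,\sigma,z)$, with $\sigma$ and $z$ symmetric matrices, such that
$$
\theta=\min(|\sigma|_*,1),\qquad\|z\|\le1-\theta,\qquad z:\sigma=(1-\theta)|\sigma|_* .
$$

For any triple, let $a=\operatorname{tr}\sigma$ and let $b\ge0$ be the difference of the eigenvalues of $\sigma$. For $k_0>1$ and $\varepsilon>0$, put
$$
E_k^\pm=k\big(I\mp(aI+z)\big)\mp\operatorname{cof}\sigma,\qquad
\mathcal F=\theta^2-b^2-\frac4{\log k_0}\int_1^{k_0}\sum_\pm\mathcal G(E_k^\pm+\varepsilon I)\,\frac{dk}k .
$$

**Proposition 2** (pointwise inequality). *For every $\varepsilon_0>0$ there are $k_0$ and $\varepsilon$ such that $\mathcal F\le\varepsilon_0(\theta+|\sigma|^4)$ on $\mathcal S$.*

*Proof.* Put $r_k=\theta^2-b^2-4\sum_\pm\mathcal G(E_k^\pm)$. We first prove that, on $\mathcal S$,
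$$
\int_1^\infty(r_k)_+\frac{dk}k\le C(\theta+|\sigma|^4). \tag{3}
$$
The matrices $\sigma$ and $z$ are simultaneously diagonal, and $z_i=(1-\theta)\operatorname{sgn}\sigma_i$ whenever $\sigma_i\ne0$. Changing the sign of $(\sigma,z)$ exchanges $E_k^+$ and $E_k^-$. Four cases therefore suffice.

(i) Let $\sigma=0$. Then $E_k^\pm\ge0$ and $r_k=0$.

(ii) Let $\theta<1$, $\sigma_1>0$ and $\sigma_2\ge0$. Then $E_k^->0$. If $\sigma_2>0$, then $E_k^+=-\operatorname{cof}\sigma$. If $\sigma_2=0$, then one eigenvalue of $E_k^+$ is zero and the other is at least $-\theta$. In both cases $4\mathcal G(E_k^+)=4\det\sigma=\theta^2-b^2$, so $r_k=0$.

(iii) Let $\theta<1$ and $\sigma_1>0>\sigma_2$. Then $b=\theta$ and
$$
E_k^+=\operatorname{diag}\big((2k+1)|\sigma_2|,\ 2k(1-\sigma_1)-\sigma_1\big).
$$
The formula for $E_k^-$ is symmetric. Since $\sigma_1+|\sigma_2|<1$,
$$
r_k\le12k\sigma_1|\sigma_2|\big(\mathbf 1_{\{2k|\sigma_2|<1\}}+\mathbf 1_{\{2k\sigma_1<1\}}\big).
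$$
The integral in (3) is at most $6\theta$.

(iv) Let $\theta=1$ and $a\ge0$. Then $z=0$ and $\max(a,b)\ge1$. With $T_\pm=2k(1\mp a)\mp a$, we have
$$
4\mathcal G(E_k^\pm)=(T_\pm^2-b^2)\mathbf 1_{\{T_\pm\le b\}}.
$$
If $T_+>b$, then $a<1$ and hence $b\ge1$. Moreover, $T_-\ge2k$ and $1+T_+=(2k+1)(1-a)$. Therefore
$$
r_k\le(1-T_+^2)_++b^2\mathbf 1_{\{k\le b\}}\le6k(1-a)\mathbf 1_{\{0<k(1-a)<1\}}+b^2\mathbf 1_{\{k\le b\}}.
$$
The integral is at most $6+b^2\log_+b$. This proves (3).

Choose $k_0$ so that $C/\log k_0\le\varepsilon_0/2$. For $k\le k_0$, the relation $E_k^\pm\not\ge0$ implies $|E_k^\pm|\le C_{k_0}(\theta+|\sigma|^4)$. This is obvious when $\theta>1/2$ and follows from (i)–(iii) otherwise. By (2), every sufficiently small $\varepsilon$ has the required property. ∎

### 2.2 Main theoretical results

We consider a sequence $\gamma\to0$, suppress its index, and pass to subsequences freely.

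**Assumption 3.** For each $\gamma$ we are given $\theta:\Omega\to[0,1]$ with $\int_\Omega\theta=\gamma$, a number $0\le\eta=O(\gamma)$, and tuples $u\in H^1$, $\sigma$, $z$ with $e(u)=A_2^{-1}\sigma+z$. Their length $J$ may depend on $\gamma$. The following hold uniformly on each compact set $K\subset\Omega\cup\Gamma_N$.

- **(A1) Equilibrium.** For every $v\in H^1$ vanishing near $\Sigma$, we have $\int_\Omega\sigma:e(v)=\int_\Omega(F\cdot v+S:e(v))$, where $|F|+|S|\le C_K\gamma$.
- **(A2) Optimality.** Where $\theta<1$, there are $M(x)\in\mathcal M$ and $\xi(x)$ with
$$
z=(1-\theta)\xi,\qquad\sigma=(\eta A_2+\theta M)\xi,\qquad\|\xi\|\le1+o(1).
$$
Where $0<\theta<1$, also $M\xi:\xi=1+o(1)$. Where $\theta=1$, we have $z=0$ and $M^{-1}\sigma:\sigma\ge1$ for every positive definite $M\in\mathcal M$.
- **(A3) Integrability.** $\int_K|\sigma|^8\le C_K\gamma$.
- **(A4) Free boundary.** $e_{\tau\tau}(u)\in L^2_{\rm loc}(\Gamma_N)$ and $\int_{K\cap\Gamma_N}(|e_{\tau\tau}(u)|^2-1)_+\le C_K\gamma$.

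The quantity
$$
D=\theta^2-A_2^{-1}\sigma:\sigma
$$
measures wasted material. Indeed, (A2) implies
$$
\sigma:e(u)\ge\theta-D+\eta|z|_{A_2}^2-o(1)\theta. \tag{4}
$$

**Theorem 3** (no material is wasted). *Under Assumption 3, every smooth $\zeta\ge0$ that vanishes near $\Sigma$ satisfies*
$$
\limsup_{\gamma\to0}\frac1\gamma\int_\Omega\zeta D\le0 .
$$

*Proof.* Suppose that $\int\zeta D\ge c\gamma$ with $c>0$. Let $K\subset\Omega\cup\Gamma_N$ be a compact neighborhood of $\overline\Omega\cap\operatorname{supp}\zeta$ in $\overline\Omega$. Extend $\theta,\sigma,F,S$ by zero to a large flat torus $\mathbb T$. Put $L=\log(1/\gamma)$ and
$$
\mu=\gamma+\mathbf 1_K(\theta+|\sigma|^4),\qquad\hat\sigma=\zeta(\sigma-S).
$$
Let $\omega$ be the measure on $K\cap\Gamma_N$ with density $(|e_{\tau\tau}(u)|^2-1)_+$. Assumption 3 gives
$$
\int(\mu+\mu^2)+\omega(\mathbb T)\le C\gamma,\qquad
\mathbf 1_K|\sigma|+|\hat\sigma|+|\operatorname{div}\hat\sigma|\le C\mu,\qquad
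\mathbf 1_K|D|\le C\min(\mu,\mu^2).
$$

*Step 1: choice of a point and a scale.* Let $G_t$ be the heat kernel and write $h_t=G_t*h$. Define
$$
\varpi=\frac{|\nabla\mu_t|^2}{\mu_t},\qquad s_t=\frac{\hat\sigma_t}{\mu_t},\qquad\kappa_t=\frac{(\zeta D)_t}{\mu_t}.
$$
The functions $s_t$ and $\kappa_t$ are bounded, and $\gamma\le\mu_1\le C\gamma$. The symbol $\iint$ denotes integration over $\mathbb T\times(0,1)$. Differentiation of the kernel and the Cauchy–Schwarz inequality give
$$
t\varpi\le\int_{\mathbb R^2}\frac{|y|^2}{4t}G_t(y)\mu(x+y)\,dy=\mu_t+t\Delta\mu_t. \tag{5}
$$
The time derivatives of $\int\mu_t\log(\mu_t/\gamma)$, $\frac12\int\mu_t^2$ and $-\int\log\mu_t$ are $-\int\varpi$, $-\int\mu_t\varpi$ and $-\int\varpi/\mu_t$. Together with (5), this yields
$$
\iint\varpi\le C\gamma L,\qquad\iint\Big(t+\mu_t+\frac\gamma{\mu_t}\Big)\varpi\le C\gamma. \tag{6}
$$

Let $\mathcal I(t)=\int\varpi$ and $\psi=\log\mu_t$. The standard identity for the Fisher information is $\mathcal I'=-2\int\mu_t|\nabla^2\psi|^2$. Integration by parts gives $\int\mu_t|\nabla\psi|^4\le C\int\mu_t|\nabla^2\psi||\nabla\psi|^2$, and hence $\int\mu_t|\nabla\psi|^4\le-C\mathcal I'$. Since $\Delta\mu_t/\mu_t=\Delta\psi+|\nabla\psi|^2$, we obtain
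$$
\iint\frac{t|\Delta\mu_t|}{\mu_t}\,\varpi\le-C\int_0^1t\,\mathcal I'(t)\,dt\le C\int_0^1\mathcal I(t)\,dt\le C\gamma L. \tag{7}
$$
Next, $(\partial_t-\Delta)(\mu_t|s_t|^2)=-2\mu_t|\nabla s_t|^2$, and the same identity holds for $\kappa_t$. Also, $s_t\nabla\mu_t=\operatorname{div}\hat\sigma_t-\mu_t\operatorname{div}s_t$. Consequently,
$$
\iint\Big(\mu_t|\nabla s_t|^2+\mu_t|\nabla\kappa_t|^2+\frac{|s_t\nabla\mu_t|^2}{\mu_t}\Big)\le C\gamma. \tag{8}
$$
Finally,
$$
\frac d{dt}\int(\zeta D)_t\log\frac{\mu_t}\gamma=-\int\kappa_t\varpi-2\int\nabla\kappa_t\cdot\nabla\mu_t .
$$
We integrate in time and use (6), (8) and $|\zeta D\log\mu|\le C(\mu+\mu^2)$. For small $\gamma$ this gives
$$
\iint\kappa_t\varpi=L\int\zeta D+O(\gamma\sqrt L)\ge\tfrac12c\gamma L. \tag{9}
$$

Define
$$
g=\Big(t+\mu_t+\frac\gamma{\mu_t}\Big)\varpi+\frac{|s_t\nabla\mu_t|^2}{\mu_t}+\frac1t\int_{B(x,\sqrt t)}\mu_{t/2}|\nabla s_{t/2}|^2+\frac{\omega_t}{\sqrt t}.
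$$
Then $\iint g\le C\gamma$. By (6), (7) and (9), for a small constant $c'>0$ the function
$$
\big[\kappa_t-c'(1+t|\Delta\mu_t|/\mu_t)\big]\varpi-c'Lg
$$
has positive integral. Choose a point $(x,t)$ where it is positive. Put $m=\mu_t(x)$ and $n_0=\nabla\mu_t(x)/|\nabla\mu_t(x)|$. At this point,
$$
\kappa_t\ge c',\qquad t|\Delta\mu_t|\le Cm,\qquad t+m+\gamma/m+|s_tn_0|^2\le C/L. \tag{10}
$$
By (5) we have $t\varpi\le Cm$, so also
$$
\int_{B(x,\sqrt t)}\mu_{t/2}|\nabla s_{t/2}|^2+\sqrt t\,\omega_t(x)\le Cm/L. \tag{11}
$$

*Step 2: blow-up.* We compose all fields with $y\mapsto x+\sqrt t\,y$, divide $u$ by $\sqrt t$, and keep the notation. By (5) and (10),
$$
\int G_1\mu=m,\qquad\int|y|^2G_1\mu\le Cm,\qquad\int G_1\zeta D\ge c'm .
$$
Thus the probability measures $G_1\mu/m$ are tight, and $\zeta$ converges locally uniformly to a positive constant. Locally as measures, $\mu/m\rightharpoonup\bar\mu$ and $D/m\rightharpoonup\bar D$, with
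$$
|\bar D|\le C\bar\mu,\qquad\int G_1\,d\bar\mu=1,\qquad\int G_1\,d\bar D>0. \tag{12}
$$
The rescaled domains converge locally smoothly to a set $\Pi$, which is the plane or a half-plane. On bounded sets, $|e(u)|^4\le C(1+\mu)$. After subtraction of rigid motions, $u$ is therefore locally bounded in $W^{1,4}$ and in $C^{0,1/2}$, up to the boundary.

*Step 3: reduction to one load.* On $B(0,1)$, the functions $\mu_{1/2}/m$ converge uniformly to a positive function. By (11) and Poincaré's inequality, there are bounded constants $s_*$, depending on $\gamma$, such that $s_{1/2}-s_*\to0$ in $L^2(B(0,1))$.

Take any sequence of unit tuples $\alpha$, and let $\bar h$ be a limit of the scalar measures $\alpha:(\hat\sigma-s_*\mu)/m$. Then $|\bar h|\le C\bar\mu$ and $G_{1/2}*\bar h=0$ on $B(0,1)$. The Laplace transform of the finite measure $G_{1/2}\bar h$ is entire and vanishes on a real open set. Hence $\bar h=0$. Since $\alpha$ was arbitrary,
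$$
\Big|\int\phi\,(\hat\sigma-s_*\mu)\Big|=o(m)
$$
for every $\phi\in C_c(\mathbb R^2)$. By tightness this also holds for $\phi=G_1$, and (10) then gives $|s_*n_0|\to0$.

Up to $o(1)$, all components of $s_*$ are therefore multiples of $n_0^\perp\otimes n_0^\perp$. Assumption 3 is invariant under orthogonal transformations of $\mathbb R^J$. After such a transformation, the part of $s_*$ beyond its first component tends to zero. Write $\sigma=(\sigma^1,\sigma^\perp)$ and $u=(u^1,u^\perp)$. As $\gamma=o(m)$, we have
$$
\Big|\int\phi\,\sigma^\perp\Big|=o(m)\qquad\text{for all }\phi\in C_c(\mathbb R^2). \tag{13}
$$

Test (A1) with $(0,\phi u^\perp)$, where $0\le\phi\in C_c^\infty$. Since $\sigma^j:z^j\ge0$ for each $j$,
$$
\int\phi\,A_2^{-1}\sigma^\perp:\sigma^\perp\le-\int\sigma^\perp:(u^\perp\otimes\nabla\phi)+O(\gamma)=o(m). \tag{14}
$$
For the last equality, use a partition of unity of mesh $r$ and replace $u^\perp$ by a constant on each piece. The error is $O(\sqrt r\,m)$, the remaining terms are $o(m)$ by (13), and $r$ is arbitrary.

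We now work in a fixed large square. By (A1), $\operatorname{div}(\sigma^1-S^1)$ is a function of size $O(\gamma)$ in the whole square, including across $\Gamma_N$. We remove it by subtracting a diagonal matrix of primitives. The gradient $q$ of an Airy function then satisfies
$$
\sigma^1=\operatorname{cof}\nabla q+O(\gamma),\qquad\nabla q=\nabla q^\top,\qquad\int q=0 .
$$
Since $\int(|\nabla q|+|\nabla q|^4)\le Cm$, we have $q\to0$ uniformly. Thus
$$
\int\phi\det\sigma^1=-\tfrac12\int q\cdot(\operatorname{cof}\nabla q)\nabla\phi+o(m)=o(m).
$$
From now on, $a,b,E_k^\pm$ and $\mathcal F$ are evaluated at $(\theta,\sigma^1,z^1)$. We have $A_2^{-1}\sigma^1:\sigma^1=b^2+2(1-\nu)\det\sigma^1$. Together with (14), this shows that $(\theta^2-b^2)/m\rightharpoonup\bar D$.

*Step 4: the integral inequality.* Choose diffeomorphisms $\Psi$, converging locally in $C^2$ to the identity, that map $\Pi$ locally onto the rescaled domain. Consider open rectangles $Q'$, with a side parallel to $\partial\Pi$ if $\Pi$ is a half-plane.

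For almost every such rectangle, $\bar\mu(\partial Q')=0$. Its sides are also admissible for slicing all our Sobolev maps and pointwise relations. By Fatou's lemma, $\int_{\partial Q'}\mu\circ\Psi=O(m)$ along a subsequence. By (12), we can choose such a rectangle with $\bar D(Q')>0$. Put $Q=Q'\cap\Pi$. Then
$$
\frac1m\int_Q(\theta^2-b^2)\circ\Psi\to\bar D(Q'). \tag{15}
$$

Fix $\varepsilon_0>0$ and take $k_0,\varepsilon$ from Proposition 2. For $1\le k\le k_0$, put
$$
W=\varepsilon y+k\big(y\mp(u^1+(1+\nu)q)\big)\mp q,\qquad\hat W=\nabla\Psi^\top\,W\circ\Psi .
$$
Since $\sigma^1+\operatorname{cof}\sigma^1=aI$, we have
$$
e(\hat W)=\big[E_k^\pm+\varepsilon I+o(1)(1+|\sigma|)\big]\circ\Psi .
$$
By (A2), there is $\delta\in(0,\varepsilon_0)$ such that both $E_k^\pm+\varepsilon I$ and the matrix in brackets are positive definite on $\{\theta<\delta\}$ for small $\gamma$. On the complement, $1+|\sigma|^4\le\mu/\delta$. Hence
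$$
\int_{Q\cap\{e(\hat W)\not\ge0\}}|e(\hat W)|^2+\int_{\partial Q\cap\Pi}e_{\tau\tau}(\hat W)_-^{3/2}=O(m).
$$

On $\Gamma_N$ we have $|\partial_\tau q|=O(\gamma)$, because $|\nabla q|=O(\gamma)$ outside the domain. There,
$$
e_{\tau\tau}(W)=\varepsilon+k\big(1\mp e_{\tau\tau}(u^1)\big)+o(1).
$$
It follows that $e_{\tau\tau}(\hat W)_-^{3/2}\le C(|e_{\tau\tau}(u)|^2-1)_+\circ\Psi$ on $\partial Q\cap\partial\Pi$. The integral of this function is $o(m)$ by (11). Proposition 1 now gives, uniformly in $k$,
$$
\int_Q\mathcal G(E_k^\pm+\varepsilon I)\circ\Psi\le Cm^{2/3}m^{1/2}+o(m)=o(m). \tag{16}
$$

*Step 5: the pointwise inequality.* Consider a sequence of points at which $\theta\ge\delta$, $\sigma$ is bounded and $\sigma^\perp\to0$. We claim that every limit of $(\theta,\sigma^1,z^1)$ belongs to $\mathcal S$.

If $\theta<1$ along the sequence, (A2) gives
$$
\|\xi^1\|\le1+o(1),\qquad|\sigma^1|_*\le\theta+o(1),\qquad\sigma^1:\xi^1=\theta+o(1).
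$$
These relations prove the claim. If $\theta=1$, then $z=0$, and $\sigma^1$ stays away from zero by (A2) with $M=M_0$. Write $\sigma^1=\sum_i\sigma_i\tau_i\otimes\tau_i$ in an eigenbasis. For $0<r<1$, apply (A2) with
$$
M=(1-r)\sum_i\frac{|\sigma_i|}{|\sigma^1|_*}\tau_i^{\otimes4}+rM_0 .
$$
We obtain $1\le|\sigma^1|_*^2/(1-r)+C|\sigma^\perp|^2/r$. In the limit $|\sigma^1|_*\ge1$, which proves the claim in this case too.

On $\{\theta<\delta\}$ we have $\mathcal F\le\theta^2\le\varepsilon_0\mu$. For a large fixed $R$, we also have $\mathcal F\le C|\sigma|^2\le\varepsilon_0\mu$ on $\{|\sigma|>R\}$. On the remaining set $\mathcal F$ is bounded. By the claim, Proposition 2 and continuity, there is $\delta'>0$ such that, for small $\gamma$, $\mathcal F\le2\varepsilon_0\mu$ on this set wherever $|\sigma^\perp|\le\delta'$. The set $\{|\sigma^\perp|>\delta'\}$ has locally measure $o(m)$ by (14). Combining these bounds with (15) and (16), we obtain
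$$
\bar D(Q')\le\limsup\frac1m\int_Q\mathcal F\circ\Psi\le2\varepsilon_0\,\bar\mu(Q').
$$
Since $\varepsilon_0$ is arbitrary, this contradicts $\bar D(Q')>0$. ∎

## 3 Applications: optimal design by homogenization

### 3.1 Problem setting in elasticity

The weak material is $A_1=\frac\eta{1+\eta}A_2$ with $\eta>0$. The sequential laminates with matrix $A_2$ in proportion $\theta$ are the tensors $A(\theta,M)$, $M\in\mathcal M$, given by
$$
A(\theta,M)e:e=\min_\xi\Big\{|e-(1-\theta)\xi|_{A_2}^2+(1-\theta)(\eta A_2+\theta M)\xi:\xi\Big\}. \tag{17}
$$
This is a variational form of the lamination formula [1, Section 2.3],
$$
(1-\theta)(A_2-A)^{-1}=(A_2-A_1)^{-1}-\theta\,(A_2^{-1}-A_2^{-1}MA_2^{-1}).
$$
It implies
$$
A_1\le A(\theta,M)\le\frac{\eta+\theta}{1+\eta}A_2,\qquad A(\theta,M)\ge\theta M. \tag{18}
$$
Where $\theta<1$, the minimizer $\xi$ and the stress $\sigma=Ae$ satisfy $\sigma=(\eta A_2+\theta M)\xi$ and $e=A_2^{-1}\sigma+z$, with $z=(1-\theta)\xi$. Where $\theta=1$, we put $z=0$.

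We use two standard facts. The relaxed eigenvalue and compliance problems have solutions [1, Section 4.1], [2]. Every tensor in $G_\theta$ is bounded above by some $A(\theta,M)\in G_\theta$ [5], [1, Section 2.3]. As usual, we may thus restrict the relaxed problem to laminates. A *design* is a measurable map $(\theta,M):\Omega\to[0,1]\times\mathcal M$ with $\int_\Omega\theta=\gamma$. We assume $0<\gamma<\min(\frac12,|\Omega|)$.

We maximize
$$
\lambda_1(\theta,M)=\inf_{v}\frac{\int_\Omega A(\theta,M)e(v):e(v)}{\mathcal B(\theta,v)}
$$
in either of two cases.

- **(E) First eigenvalue.** Here $v\in V$ and $\mathcal B(\theta,v)=\int_\Omega\rho(\theta)|v|^2$, where $\rho(\theta)=\rho_1+\rho'\theta$ with fixed $\rho_1>0$ and $\rho'\ge0$.
- **(C) Compliance.** Here $v\in V^J$ with $J$ fixed, and $\mathcal B(\theta,v)=\mathcal L(v)^2$. The nonzero functional $\mathcal L(v)=\int_\Omega f\cdot v+\int_{\Gamma_N}g\cdot v$ is given by $f\in L^\infty(\Omega)$ and $g\in C_c^\infty(\Gamma_N)$. Then $1/\lambda_1$ is the sum of the $J$ compliances. We put $\rho'=0$ and write $\mathcal L(v)=\int_\Omega(f_0\cdot v+S_0:e(v))$, with $f_0$ bounded and $S_0$ smooth.

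**Definition 4** (local maximizer). A design is a local maximizer if it maximizes $\lambda_1$ among the designs whose density and elasticity tensor are sufficiently close to its own in $L^1(\Omega)$.

In particular, this covers every $L^1$-local maximizer of $\theta\mapsto\max_M\lambda_1(\theta,M)$, equipped with an optimal $M$.

**Definition 5** (stationary design). Let $\lambda=\lambda_1(\theta,M)$. The design is stationary if there are $\ell\in\mathbb R$ and a tuple $u$ with $\mathcal B(\theta,u)=1$ that have the following properties. In case (E), the components of $u$ are first eigenfunctions. In case (C), $u$ minimizes the quotient. With $p=\ell+\lambda\rho'|u|^2$, almost everywhere,
$$
\begin{aligned}
\|\xi\|^2+\eta|\xi|_{A_2}^2&\le p&&\text{if }\theta<1,\\
(\eta A_2+M)\xi:\xi&=p&&\text{if }0<\theta<1,\\
(\eta A_2+M')^{-1}\sigma:\sigma&\ge p\quad\text{for all }M'\in\mathcal M&&\text{if }\theta=1.
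\end{aligned}\tag{19}
$$

These are the usual optimality conditions of the homogenization method. Several eigenfunctions appear, as in the Clarke stationarity used in [13].

### 3.2 Optimality conditions

**Proposition 4** (necessary conditions). *Every local maximizer is stationary. Moreover, $u$ and $\ell$ can be chosen so that, for every compact $K\subset\Gamma_N$,*
$$
\int_K(|e_{\tau\tau}(u)|^2-\ell)_+\le C_K\Big(\int_{K'}|\sigma|(|e(u)|+|u|)+\Big(\lambda+\frac{\lambda^2}\gamma\Big)\|u\|_{H^1}^2+|\ell|\gamma\Big). \tag{20}
$$
*The constant $C_K$ and the compact set $K'\subset\Omega\cup\Gamma_N$ do not depend on $\gamma$, $\eta$ or the design.*

*Proof.* A *variation* consists of:

- a measurable map $(\theta',M'):\Omega\to[0,1]\times\mathcal M$;
- a field $X\in C_c^\infty(\mathbb R^2\setminus\Sigma;\mathbb R^2)$ with $X=-\beta n$ on $\Gamma_N$, where $n$ is the outer normal and $\beta\ge0$;
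- a smooth function $w$ on $\Gamma_N$ with $0\le w\le(1-\gamma)\beta$.

For small $h>0$, first replace $\theta$ by $\theta+h(\theta'-\theta)$. Replace $M$ by $M+h(M'-M)$ where $0<\theta<1$, and by $M'$ elsewhere. The tensor becomes $A+h\dot A+O(h^2)$, where (17) gives
$$
\dot Ae:e=\begin{cases}
\theta'(\eta A_2+M')\xi:\xi,&\theta=0,\\
(\theta'-\theta)(\eta A_2+M)\xi:\xi+\theta(1-\theta)(M'-M)\xi:\xi,&0<\theta<1,\\
(\theta'-1)(\eta A_2+M')^{-1}\sigma:\sigma,&\theta=1.
\end{cases}
$$
Next, move the material at $x$ to $\Phi_h(x)=x+hX(x)$. This empties the layer $\Lambda_h=\{x-rn:x\in\Gamma_N,\ 0<r<h\beta(x)\}$. Fill it with the laminate $(\vartheta,\tilde M)$ defined by
$$
\vartheta=\gamma+w/\beta,\qquad\vartheta\tilde M=\gamma M_0+(w/\beta)\tau^{\otimes4}.
$$
The new volume is $\gamma+h\dot V+O(h^2)$, where
$$
\dot V=\int_\Omega(\theta'-\theta+\theta\operatorname{div}X)+\int_{\Gamma_N}(\gamma\beta+w).
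$$

Suppose that $\dot V=0$. A uniform $O(h^2)$ change of the density restores the volume. The new densities and tensors converge in $L^1$ to the original ones. Hence the new first eigenvalue is at most $\lambda+O(h^2)$.

Let $u_h$ be a normalized minimizer of the new quotient, and put $v_h=\nabla\Phi_h^\top u_h\circ\Phi_h$. Both are bounded in $H^1$, and
$$
e(v_h)=\nabla\Phi_h^\top(e(u_h)\circ\Phi_h)\nabla\Phi_h+\sum_i(u_{h,i}\circ\Phi_h)\nabla^2\Phi_{h,i}.
$$
The energy of $u_h$ outside the layer is therefore
$$
\int_\Omega(A+h\dot A)e(v_h):e(v_h)+hT_X(v_h)+O(h^2).
$$
Here $T_X$ is a quadratic form that depends linearly on $X$ and satisfies
$$
|T_X(v)|\le C\|X\|_{C^2}\int_{\Omega\cap\operatorname{supp}X}|Ae(v)|\,(|e(v)|+|v|).
$$

The transport and the layer change the denominator by at most $Ch\|X\|_{C^2}\|v_h\|_{H^1}^2+o(h)$, apart from the term $2\mathcal L(u_h)\int_{\Lambda_h}S_0:e(u_h)$ in case (C). By Young's inequality, $\lambda$ times this term is at most
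$$
\gamma\int_{\Lambda_h}M_0e(u_h):e(u_h)+Ch\|X\|_{C^2}\frac{\lambda^2}\gamma\|v_h\|_{H^1}^2 .
$$
Using (18) in the layer, we arrive at
$$
\Big[\int_\Omega Ae(v_h):e(v_h)-\lambda\mathcal B(\theta,v_h)\Big]+hQ_0(v_h)+\int_{\Lambda_h}\frac w\beta|e(u_h)\tau\cdot\tau|^2\le o(h), \tag{21}
$$
where
$$
Q_0(v)=\int_\Omega\big(\dot Ae(v):e(v)-\lambda\rho'(\theta'-\theta)|v|^2\big)+T_X(v)-C\|X\|_{C^2}\Big(\lambda+\frac{\lambda^2}\gamma\Big)\|v\|_{H^1}^2 .
$$
The bracket in (21) is nonnegative, hence $O(h)$, and $\mathcal B(\theta,v_h)\to1$. A subsequence of $v_h$ thus converges strongly in $H^1$ to a nonzero element $v$ of the first eigenspace $\mathscr E$. In case (C), this space is one-dimensional.

The averages $U_h=\int_0^1u_h\circ\Phi_{rh}\,dr$ converge to $v$ in $L^2(\Gamma_N)$. Moreover, $\tau\cdot\partial_\tau U_h$ differs from the corresponding average of $e(u_h)\tau\cdot\tau$ by $O(\sqrt h)$ in $L^2(\Gamma_N,w\,ds)$. Divide (21) by $h$ and use Jensen's inequality and lower semicontinuity. We obtain
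$$
Q(v):=Q_0(v)+\int_{\Gamma_N}w|e_{\tau\tau}(v)|^2\le0 .
$$
For other elements of $\mathscr E$, the last integral may be $+\infty$.

Now let the variation be arbitrary. Consider all pairs $(\dot V,Q')$, where $Q'\le Q$ is a real-valued quadratic form on $\mathscr E$. They form a convex set in a finite-dimensional space. Indeed, Lyapunov's convexity theorem applies to the dependence on $(\theta',M')$, while $Q$ is concave and $\dot V$ is affine in $(X,w)$. We have shown that this set contains no pair $(0,Q')$ with $Q'$ positive definite.

Separation gives $\ell$ and a positive semidefinite tensor $\sum_ju^j\otimes u^j$ on $\mathscr E$, not both zero, such that $\sum_jQ'(u^j)\le\ell\dot V$ for all these pairs. The tensor is nonzero because $\dot V$ takes both signs, so we can normalize it. By Bessel's inequality with smooth test functions, $Q$ is an increasing limit of real-valued quadratic forms. Hence $\sum_jQ(u^j)\le\ell\dot V$ for every variation.

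Taking $X=0$ and $w=0$ gives (19). Finally, take $(\theta',M')=(\theta,M)$ and a fixed $X$ with $\beta=1$ on $K$. The supremum over $w$ gives (20). ∎

### 3.3 Estimates for small volumes

In Propositions 5 and 6, we consider stationary designs with $\gamma\to0$ and $\eta=O(\gamma)$.

**Proposition 5** (a priori estimates). *The numbers $\lambda/\gamma$ and $\ell$ are bounded above and below by positive constants. After division of $u$ by $\sqrt\ell$, we have*
$$
\|u\|_{H^1}\le C,\quad\sigma:e(u)\ge c\theta,\quad\int_\Omega(|\sigma|+|\sigma|^2)\le C\gamma,\quad(\|e(u)\|-1)_+\to0\ \text{in }L^2(\Omega),
$$
*and (A1)–(A3) hold. For local maximizers, (A4) holds as well.*

*Proof.* A fixed smooth test function and (18) give $\lambda\le C\gamma$. Where $0<\theta<1$, (19) gives $\sigma:\xi\ge\theta p$ and $|\xi|^2\le Cp$. Hence
$$
\sigma:e(u)=A_2^{-1}\sigma:\sigma+(1-\theta)\sigma:\xi\ge c\theta p .
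$$
This lower bound is trivial where $\theta=0$. Where $\theta=1$, it follows from (19) with $M'=M_0$. Integration gives $c\ell\gamma\le\lambda$, so $\ell\le C$.

We also have $|e(u)|^2\le C(\sigma:e(u)+p_+)$. By Korn's inequality,
$$
1=\mathcal B(\theta,u)\le C\|u\|_{H^1}^2\le C(\lambda+\ell_+).
$$
Thus $\ell\ge c$ and $\lambda\ge c\gamma$. After the normalization, $p=1+\lambda\rho'|u|^2$ and $\|z\|\le1+C\sqrt\gamma|u|$. By (18), $|\sigma|^2\le C(\eta+\theta)\,\sigma:e(u)$. The displayed estimates follow.

The state equation is
$$
\int_\Omega\sigma:e(v)=\int_\Omega(F\cdot v+S:e(v))\qquad(v\in V^J), \tag{22}
$$
where $(F,S)=(\lambda\rho(\theta)u,0)$ in case (E) and $(F,S)=\lambda\mathcal L(u)(f_0,S_0)$ in case (C). Since $\sigma=A_2(e(u)-z)$, this is a Lamé system with constant coefficients. The standard interior and traction-boundary $L^8$ estimates (see, e.g., [9] for the method) read
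$$
\|e(u)\|_{L^8(B_r)}\le C_K\big(r^{-3/4}\|e(u)\|_{L^2(B_{2r})}+\|A_2z+S\|_{L^8(B_{2r})}+r\|F\|_{L^8(B_{2r})}\big). \tag{23}
$$
Here the balls are small, centered in a compact set $K\subset\Omega\cup\Gamma_N$, and intersected with $\Omega$.

As $u$ is bounded in $L^8(\Omega)$, (23) and the inequalities of Korn and Morrey show that $u$ is uniformly bounded on such compact sets. Thus $p=1+O(\gamma)$ there, and (A1) and (A2) follow.

For almost every $x\in K$ with $|\sigma(x)|>2$, there is a largest $r$ such that $\int_{B(x,r)}|\sigma|^2=\pi r^2$. It satisfies $r\le C\sqrt\gamma$. Its maximality, the bound on $z$ and (23) give $\int_{B(x,5r)}|\sigma|^8\le Cr^2$. Vitali's covering lemma yields
$$
\int_K|\sigma|^8\le C\int_\Omega|\sigma|^2\le C\gamma,
$$
which is (A3). The right-hand side of (20) is now $O(\gamma)$, which gives (A4). ∎

Let $\Sigma_d=\{x\in\Omega:\operatorname{dist}(x,\Sigma)<d\}$. Choose a smooth cutoff $\zeta_d$ with values in $[0,1]$ that vanishes on $\Sigma_d$, equals $1$ outside $\Sigma_{2d}$, and satisfies $|\nabla\zeta_d|\le C/d$. We write $o_d$ for a quantity with $\lim_{d\to0}\limsup_{\gamma\to0}|o_d|=0$.

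**Proposition 6** (no concentration on $\Sigma$). *Along a subsequence, $\int_{\Sigma_d}\theta=o_d\,\gamma$.*

*Proof.* Fix a small $d$. For small $\gamma$, the means of $|e(u)|^2$ on Lipschitz patches of size comparable to $d$ are bounded independently of $d$. By (A2) and (A3), so are the means of $|e(u)|^4$ on such patches outside $\Sigma_{d/2}$. The scaled Korn–Poincaré and Morrey inequalities give
$$
\|u-R\|_{L^2(\Sigma_{2d})}+\sup_{\Sigma_{2d}\setminus\Sigma_d}|u-R|\le Cd, \tag{24}
$$
with $C$ independent of $d$. Here $R$ is a tuple of rigid motions near each isolated point of $\Sigma$. Near $\overline{\Gamma_D}$ we can take $R=0$, since $u$ vanishes on a boundary arc of size comparable to $d$.

Test (22) with $(1-\zeta_d)(u-R)$. This gives
$$
c\int_{\Sigma_d}\theta\le C\int_{\Sigma_{2d}\setminus\Sigma_d}|\sigma|+C\sqrt d\,\gamma .
$$
Along a subsequence, $|\sigma|/\gamma$ converges weakly to a finite measure on $\overline\Omega$. Its mass on $\{d\le\operatorname{dist}(\cdot,\Sigma)\le2d\}$ tends to zero with $d$. ∎

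The next statement is a localized form of the classical Hashin–Shtrikman argument; compare [1, 6].

**Proposition 7** (upper bound for any design). *Let $(\theta',M')$ be designs of volume $\gamma\to0$. Let the tuples $v$ be bounded in $C^2(\overline\Omega)$ and vanish in a fixed neighborhood of $\overline{\Gamma_D}$. Then there are $\phi\in V^J$ with $\|\phi\|_{H^1}\to0$ such that*
$$
\int_\Omega A(\theta',M')e(v+\phi):e(v+\phi)\le\eta\int_\Omega|e(v)|_{A_2}^2+\int_\Omega\theta'\|e(v)\|^2+o(\gamma).
$$

*Proof.* Choose finitely many smooth functions $\chi_i$ with $\sum_i\chi_i^2=1$ on $\overline\Omega$ and supports of diameter at most $r$. Let $e_i$ be the value of $e(v)$ at a point of $\overline\Omega\cap\operatorname{supp}\chi_i$. Extend $\theta'$ by zero to $\mathbb T$, and let $\phi_i$ be the mean-zero minimizer of $\int_{\mathbb T}|e(\phi_i)+\chi_i\theta'e_i|_{A_2}^2$.

For a frequency $k\ne0$ and a unit vector $\tau\perp k$, we have
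$$
\min_a|e+\operatorname{sym}(a\otimes k)|_{A_2}^2=|e\tau\cdot\tau|^2 .
$$
By Plancherel's theorem, the minimum value is at most $\|e_i\|^2\int\chi_i^2\theta'^2+C\gamma^2$. Moreover, $\|\phi_i\|_{H^1}\le C\sqrt\gamma$ and $\|\phi_i\|_{L^2}\le C\|\chi_i\theta'\|_{H^{-1}}\le C\gamma^{2/3}$.

For small $r$, the function $\phi=\sum_i\chi_i\phi_i$ vanishes near $\Gamma_D$. Up to an error of size $Cr\sqrt\gamma+C_r\gamma^{2/3}$ in $L^2$,
$$
e(\phi)+\theta'e(v)=\sum_i\chi_i\big(e(\phi_i)+\chi_i\theta'e_i\big).
$$
The Cauchy–Schwarz inequality therefore gives
$$
\int_\Omega|e(\phi)+\theta'e(v)|_{A_2}^2\le\int_\Omega\theta'^2\|e(v)\|^2+(Cr+o(1))\gamma .
$$
Use $\xi=e(v)$ in (17), and let $r\to0$ sufficiently slowly. ∎

### 3.4 Global optimality results

**Theorem 8** (local optima are asymptotically global). *Consider case (E) or (C). For every $\varepsilon>0$ there is $\gamma_0>0$ such that, for all $\gamma<\gamma_0$ and all $\eta>0$, every local maximizer satisfies*
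$$
\lambda_1(\theta,M)\ge(1-\varepsilon)\max\lambda_1 .
$$
*If $\Gamma_N=\emptyset$, the same holds for every stationary design.*

*Proof.* Take a sequence of such designs with $\gamma\to0$ and values $\lambda$. Let $(\theta',M')$ be global maximizers for the same $\gamma$ and $\eta$, with values $\lambda'$. It suffices to show that $\lambda/\lambda'\to1$ along a subsequence.

Suppose first that $\eta/\gamma\to\infty$. We have $0\le\mathcal B(\theta,v)-\mathcal B(0,v)\le C\sqrt\gamma\|v\|_{H^1}^2$. By (18) and the density of smooth test functions,
$$
\frac{1+\eta}\eta\,\lambda_1\longrightarrow\inf_v\frac{\int_\Omega|e(v)|_{A_2}^2}{\mathcal B(0,v)}>0
$$
uniformly over all designs. The assertion follows in this case.

We may thus assume that $\eta=O(\gamma)$, and we normalize $u$ as in Proposition 5. Assumption 3 holds; note that (A4) is void if $\Gamma_N=\emptyset$. Proposition 6 applies to both $\theta$ and $\theta'$, because global maximizers are stationary.

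Multiply (4) by $\zeta_d$ and apply Theorem 3. Since $\sigma:e(u)\ge0$ and $e(u)-z\to0$ in $L^2$, we obtain
$$
\lambda\,\mathcal B(\theta,u)=\int_\Omega\sigma:e(u)\ge(1-o_d)\gamma+\eta\int_\Omega\zeta_d|e(u)|_{A_2}^2. \tag{25}
$$

We next turn $u$ into a smooth test function. With $R$ from (24), let $\tilde u=R+\zeta_d(u-R)$ on $\Sigma_{2d}$ and $\tilde u=u$ elsewhere. Then $e(\tilde u)=\zeta_de(u)+O(1)\mathbf 1_{\Sigma_{2d}}$. For fixed $d$, the tuple $\tilde u$ is bounded in $W^{1,4}(\Omega)$, and hence in $C^{0,1/2}(\overline\Omega)$.

Let $v=\sum_i\chi_i\,(\varphi_i*\tilde u)$ be the usual regularization on a Lipschitz domain. Here $(\chi_i)$ is a fixed partition of unity, and the $\varphi_i$ are nonnegative mollifiers of scale $r$, shifted into $\Omega$ in the boundary charts. Then
$$
e(v)=\sum_i\chi_i\,\varphi_i*e(\tilde u)+O(C_d\sqrt r).
$$
Fix $r=r(d)$ sufficiently small. As $\gamma\to0$, the tuple $v$ is bounded in $C^2$ and vanishes in a fixed neighborhood of $\overline{\Gamma_D}$. Proposition 5, (24) and Jensen's inequality give
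$$
\begin{gathered}
\|e(v)\|\le C\ \text{in }\Omega,\qquad\|e(v)\|\le1+o_d\ \text{outside }\Sigma_{3d},\\
\int_\Omega|e(v)|_{A_2}^2\le\int_\Omega\zeta_d|e(u)|_{A_2}^2+o_d,\qquad\|v-u\|_{L^2}=o_d .
\end{gathered}
$$

Take $\phi$ from Proposition 7. Then $\mathcal B(\theta',v+\phi)=\mathcal B(\theta,u)+o_d$. In case (C), this uses the $H^1$ bound on $v-u$ and the weak continuity of $\mathcal L$. The definition of $\lambda'$, applied to each component in case (E), now yields
$$
\lambda'\big(\mathcal B(\theta,u)+o_d\big)\le(1+o_d)\gamma+\eta\int_\Omega\zeta_d|e(u)|_{A_2}^2. \tag{26}
$$
Both $\mathcal B(\theta,u)$ and $\lambda/\gamma$ are bounded away from zero. Comparison of (25) and (26) gives $\lambda'/\lambda\le1+o_d$. Let $\gamma\to0$ and then $d\to0$. ∎

**Corollary 9** (convergence to Michell's value). *In case (C), let $\gamma\to0$ and $\eta=o(\gamma)$. Then the compliances $1/\lambda$ of any sequence of local optima satisfy*
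$$
\frac\gamma\lambda\to\mathfrak m^2,\qquad\mathfrak m=\max\{\mathcal L(v):v\in V^J,\ \|e(v)\|\le1\ \text{a.e.}\}.
$$

*Proof.* By Proposition 5, every weak limit of $u$ is admissible in the definition of $\mathfrak m$. Hence (25) gives $\limsup\gamma/\lambda\le\mathfrak m^2$. The derivations of (24) and (26) use only the bounds on $e(u)$. They therefore remain valid when $u$ is replaced by a field attaining $\mathfrak m$. This gives $\liminf\gamma/\lambda\ge\liminf\gamma/\lambda'\ge\mathfrak m^2$. ∎

For one load, $\mathfrak m$ is the dual expression for the least weight of a Michell truss.

## 4 Conclusion

In plane elasticity, every local optimum of the homogenized eigenvalue or compliance problem is nearly globally optimal once the volume of stiff material is small. The main consequence of pseudo-concavity thus survives asymptotically for the fully relaxed problem, even when the material concentrates in regions of density of order one.

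The proof gives no rate of convergence. It is also specific to the plane, since Proposition 1 relies on the fact that planar strains satisfy a single compatibility equation. Whether Theorem 8 holds in three dimensions remains open.

## References

1. G. Allaire, *Shape Optimization by the Homogenization Method*, Springer, 2002.
2. G. Allaire, S. Aubry, F. Jouve, Eigenfrequency optimization in optimal design, *Comput. Methods Appl. Mech. Engrg.* 190 (2001), 3565–3579.
3. G. Allaire, R. V. Kohn, Optimal design for minimum weight and compliance in plane stress using extremal microstructures, *Eur. J. Mech. A/Solids* 12 (1993), 839–878.
4. D. Andreakis, F. Iurlano, F. Rindler, Shape optimization of light structures with general Hooke's laws, arXiv:2609.08732.
5. M. Avellaneda, Optimal bounds and microgeometries for elastic two-phase composites, *SIAM J. Appl. Math.* 47 (1987), 1216–1228.
6. J.-F. Babadjian, F. Iurlano, F. Rindler, Shape optimization of light structures and the vanishing mass conjecture, *Duke Math. J.* 172 (2023), 43–103.
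7. G. De Philippis, F. Rindler, On the structure of $\mathcal A$-free measures and applications, *Ann. of Math.* 184 (2016), 1017–1039.
8. L. Gennaioli, F. Rindler, Concentration phenomena and the Vanishing Mass Conjecture, arXiv:2608.20899.
9. M. Giaquinta, L. Martinazzi, *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*, 2nd ed., Edizioni della Normale, 2012.
10. D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.
11. A. Guerra, Quasiconvexity of the Burkholder function on symmetric matrices, arXiv:2608.23388.
12. J. E. Hutchinson, Y. Tonegawa, Convergence of phase interfaces in the van der Waals–Cahn–Hilliard theory, *Calc. Var. Partial Differential Equations* 10 (2000), 49–84.
13. A. Nishioka, Pseudo-concave optimization of the first eigenvalue of elliptic operators with application to topology optimization by homogenization, arXiv:2503.02391.
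14. H. Olbermann, Michell trusses in two dimensions as a Γ-limit of optimal design problems in linear elasticity, *Calc. Var. Partial Differential Equations* 56 (2017), 166.
15. V. Šverák, New examples of quasiconvex functions, *Arch. Rational Mech. Anal.* 119 (1992), 293–300.
16. G. Talenti, Sopra una classe di equazioni ellittiche a coefficienti misurabili, *Ann. Mat. Pura Appl.* 69 (1965), 285–304.
17. M. Tyburec, M. Stingl, S. Ma, Towards realizable free material optimization via energy bound hierarchy, arXiv:2602.23180.
18. Optimal fillings and the Γ-limit of light structures, arXiv:2612.48733.
19. The Bellman function of the Beurling–Ahlfors transform, arXiv:2612.35448.
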